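\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PV}{\mathcal{P}}
\newcommand{\Win}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
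\DeclareMathOperator{\osc}{osc}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}
\title{When do future expectations pin down exchange rates inside a target zone? Burden sharing, singular infinite horizon FBSDEs and the rigidity of oblique intervention}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Krugman's target zone model with several currencies and adapted, square integrable fundamentals. It is an infinite horizon forward-backward stochastic differential equation (FBSDE) whose forward component is pushed, in directions prescribed by an intervention rule, when its backward component lies on the boundary of the zone. We treat compact convex zones with $C^1$ boundary and a continuous inward-pushing rule, and parity grids with a common band in which each bank takes some part in defending each of its parities. In both classes, the equilibrium exists and is unique for all fundamentals if and only if the directions are, up to positive factors, the images of the normals under one positive definite matrix. Every other rule has a continuum of equilibria for suitable bounded fundamentals. For a grid of at least four currencies, the condition says that the burden of intervention is shared in proportion to fixed national weights. If it fails and all shares are positive, multiplicity occurs even for some driftless fundamentals with bounded random volatility. In a grid of three or more currencies, any asymmetry between the sterilization of inflows and of outflows destroys uniqueness for some random fundamentals, although deterministic fundamentals always have exactly one perfect foresight equilibrium.
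\end{abstract}

\section{Introduction}\label{sec:intro}

A currency band works through beliefs. Once the market trusts that the central banks will intervene at the edges of the band, it prices those interventions in advance, and the exchange rate is steadied before any reserves change hands. This is the lesson of Krugman's model \cite{Krugman}. The same anticipation may, however, feed on itself. Today's rates depend on the interventions expected for tomorrow, and whether those interventions take place depends on the rates. With two currencies this loop closes in exactly one way. With more currencies, as in the parity grid of the European Monetary System, the defense of one parity moves the others, by amounts that depend on how the weak and the strong country divide the adjustment. That division is usually debated as a matter of fairness or of credibility. We show that it also decides whether the fundamentals always determine the exchange rates.

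Kartala, Englezos and Yannacopoulos \cite{KEY} proposed to study future expectations models with \emph{random coefficients} as infinite horizon FBSDEs, and to read the stabilizing or destabilizing role of expectations from the well-posedness of these systems. Krugman's model with random volatility is their first example. Their solvability theorem gives sufficient conditions for a Lipschitz coupling, and does not cover interventions at the edge of a band. Once these are included, the model takes the form
\[
X(t)=V(t)-M(t),\qquad Y(t)=E\left[\int_t^\infty e^{-(s-t)}X(s)\,ds\,\Big|\,\F(t)\right]\in K .
\]
Here $V(\cdot)$ is the vector of exogenous \emph{fundamentals}, $Y(\cdot)$ that of the exchange rates, and $K$ is the zone. The intervention $M(\cdot)$ moves only when $Y(\cdot)$ is on $\partial K$, and then in a prescribed direction $\dd$. We call the rule \emph{determinate} if there is exactly one equilibrium for every adapted $V(\cdot)$ that is square integrable after discounting. This is the natural requirement for an agreement that is signed before the law of the shocks is known.

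Our main result, Theorem \ref{thm:main}, identifies the determinate rules for two classes of zones. The first consists of convex bodies with $C^1$ boundary, in any dimension, with a continuous inward-pushing rule. The second consists of parity grids with a common band in which no bank is wholly exempt from defending any of its parities. In both classes a rule is determinate \emph{if and only if} there is one positive definite matrix $A$ such that $\dd$ is always a positive multiple of $A\nn$, where $\nn$ is the outward normal. We call such rules \emph{linear}. Sufficiency follows from standard convex analysis, and the contribution of the paper is necessity. It is a rigidity statement: on a disc, arbitrarily small smooth perturbations of the normal rule already have a continuum of equilibria for suitable bounded fundamentals. These equilibria are not bubbles. They are bounded, and the fundamentals can be chosen so that the equilibria approach one another at any prescribed exponential rate.

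For a grid of $N$ currencies the condition becomes a law of burden sharing. Let $\theta_{ij}$ be the share of the adjustment borne by country $i$ when its currency is weak against that of $j$. By Theorem \ref{thm:grid}, every rule is determinate when $N=2$, while for larger $N$ determinacy is equivalent to
\begin{equation}\label{eq:sym}
\theta_{ij}+\theta_{ji}=1\quad\text{if } N=3,\qquad\quad
\theta_{ij}=\frac{w_i}{w_i+w_j}\ \text{ for some } w_1,\dots,w_N>0\quad\text{if } N\ge4,
\end{equation}
for all $i\neq j$. If \eqref{eq:sym} fails and all shares lie in $(0,1)$, multiplicity already occurs for some $dV(t)=\sigma(t)dW(t)$ with bounded adapted $\sigma(\cdot)$, which is the form of the shocks proposed in \cite{KEY}. In particular, when $N\geq3$ and the shares come from national sterilization coefficients, a single bank that treats inflows and outflows differently is enough to destroy determinacy (Corollary \ref{cor:ster}). Perfect foresight analysis cannot detect this, since for those same rules every deterministic $V(\cdot)$ has exactly one deterministic equilibrium (Theorem \ref{thm:pf}).

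The proof follows the difference of two equilibria and reduces its evolution to a game with three moves: the arrival of news, waiting, and an intervention that takes place in only one of the equilibria. If every state of the game can be steered toward the origin, we build fundamentals with many equilibria. If not, in a smooth zone the set of states that can be steered turns out to be a superlevel set of a bilinear form, and this form supplies the matrix $A$. Grids are handled by a combinatorial version of the argument. The fundamentals that we build depend on the rule and have degenerate, history dependent coefficients. We make no claim about nonlinear rules under Brownian fundamentals with constant coefficients.

\smallskip
\emph{Preview.} Section \ref{sec:model} introduces the zones and the notion of equilibrium. Section \ref{sec:linear} proves well-posedness under linear rules. Section \ref{sec:game} defines the game and turns its winning plans into self-fulfilling equilibria, and Section \ref{sec:main} solves it. Section \ref{sec:pf} treats perfect foresight.

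\smallskip
\emph{Literature review.} Multilateral versions of \cite{Krugman} were developed in Markovian diffusion settings by J{\o}rgensen and Mikkelsen \cite{JM}, Flandreau \cite{Flandreau} and Serrat \cite{Serrat}. The closest in spirit is \cite{Flandreau}, which shows that the mix of intervention and sterilization shapes the distribution of the rates. To our knowledge, the rules that guarantee uniqueness have not been characterized before. For other expectations models, Holden \cite{Holden} characterizes perfect foresight uniqueness under occasionally binding constraints. Ascari and Mavroeidis \cite{AM} and Farmer et al.\ \cite{FWZ} study multiplicity under recurrent shocks and under regime switching, respectively.

The FBSDE approach to rational expectations was developed by Yannacopoulos \cite{Yan} and in \cite{KEY}. Monotonicity relative to a constant matrix is the classical sufficient condition of Peng and Wu \cite{PW}; see Peng and Shi \cite{PS} for the infinite horizon. Linearity of the rule is a condition of this type, and our result is a converse for target zones.

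Without expectations, that is with $Y=X$, the model is the Skorokhod problem. For It\^o inputs, that problem is well-posed for all sufficiently smooth oblique fields on smooth bounded domains, by Lions and Sznitman \cite{LS}. The rigidity is therefore caused by the expectation. With expectations, the scalar one-sided problem belongs to the representation theory of Bank and El Karoui \cite{BEK}. For symmetric $A$, our equations are first order conditions of convex singular control, as in Cadenillas and Haussmann \cite{CH} and Bank and Riedel \cite{BR}. Dianetti \cite{Dianetti} constructs equilibria of related singular games, and Dahl and {\O}ksendal \cite{DO} point out the lack of a well-posedness theory for reflection in coupled singular FBSDEs. Section \ref{sec:linear} combines these first order conditions with the contraction method of Lions and Stampacchia \cite{LSt}. The idea of describing what martingales can reach by sets with convex sections goes back to Burkholder \cite{Burk} and Aumann and Hart \cite{AH}.

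\section{Target Zones And Singular Infinite Horizon FBSDEs: Mathematical Preliminaries And Motivating Examples}\label{sec:model}

\subsection{Mathematical preliminaries}

We work on a filtered probability space $(\Omega,\F,P;\mathbb{F})$ that satisfies the usual conditions and carries a one-dimensional $\mathbb{F}$-Brownian motion $W(\cdot)$. An augmented Brownian filtration is allowed. Let $\X$ be a Euclidean space of dimension $m\ge1$, and write $\R_+\triangleq[0,\infty)$ and $\R^+\triangleq(0,\infty)$. A linear map $A$ of $\X$ is \emph{positive definite} if $\ip{x}{Ax}>0$ for $x\ne0$; it need not be symmetric.

Let $\HH$ be the Hilbert space of progressively measurable $\X$-valued processes with scalar product and norm
\[
(X,X')_{\HH}\triangleq E\int_0^\infty e^{-t}\ip{X(t)}{X'(t)}\,dt,\qquad \|X\|^2\triangleq(X,X)_{\HH}<\infty .
\]
The \emph{present value} $Y=\PV X$ of $X\in\HH$ is the c\`adl\`ag version of
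\[
Y(t)\triangleq E\left[\int_t^\infty e^{-(s-t)}X(s)\,ds\,\Big|\,\F(t)\right].
\]
Thus $e^{-t}Y(t)+\int_0^te^{-s}X(s)ds$ is a martingale. Conversely, if $X(\cdot)$ and $Y(\cdot)$ are bounded and
\begin{equation}\label{eq:pv}
Y(t)-\int_0^t\big(Y(s)-X(s)\big)ds\quad\text{is a local martingale},
\end{equation}
then $Y=\PV X$, because $e^{-t}Y(t)+\int_0^te^{-s}X(s)ds$ is a bounded local martingale.

\subsection{Krugman's model for a parity grid}

Consider $N\ge2$ currencies. Let $Y_i-Y_j$ be the log price of currency $j$ in units of currency $i$, measured from the central parity. Krugman's equation reads $Y_i=X_i+\gamma E[dY_i|\F(t)]/dt$, where $X_i$ is the sum of the log money supply and a velocity shock $V_i$. We take $\gamma>0$ as the unit of time, so that $Y=\PV X$. Only differences of coordinates matter. Hence we let $\X\triangleq\{y\in\R^N:\sum_iy_i=0\}$, denote by $\pi$ the orthogonal projection onto $\X$ and by $\ee_i$ the basis vectors of $\R^N$, and set $\osc y\triangleq\max_iy_i-\min_iy_i$.

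When $Y_i-Y_j$ reaches the edge $\beta>0$ of the band, the money supply of $i$ contracts and that of $j$ expands, in the proportions $\theta_{ij}$ and $1-\theta_{ij}$.

\begin{hypothesis}[parity grid]\label{hyp:grid}
The zone is $K\triangleq\{y\in\X:\osc y\le\beta\}$. For $i\ne j$, each point of the face $\{y\in K: y_i-y_j=\beta\}$ carries the \emph{pair} $(\nn_{ij},\dd_{ij})$ given by
\[
\nn_{ij}\triangleq\ee_i-\ee_j,\qquad \dd_{ij}\triangleq\pi\tilde\dd_{ij},\qquad
\tilde\dd_{ij}\triangleq\theta_{ij}\ee_i-(1-\theta_{ij})\ee_j ,
\]
where $\theta_{ij}\in[0,1]$ and $(\theta_{ij},\theta_{ji})\ne(0,1)$.
\end{hypothesis}

The last condition says that bank $i$ takes some part in defending its parity with $j$, either when it is weak or when it is strong. It allows $\theta_{ij}\equiv1$, where the weak country always adjusts alone.

\begin{example}[sterilization rules]\label{ex:ster}
Suppose that, after sterilization, the loss of one unit of reserves lowers the log money supply of country $i$ by $a_i>0$, and the gain of one unit raises it by $b_i\ge0$. Then $\theta_{ij}=a_i/(a_i+b_j)$, and Hypothesis \ref{hyp:grid} holds. The case $b_i<a_i$ describes a bank that sterilizes inflows more fully than outflows.
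\end{example}

\subsection{A general target zone model and its connection with singular FBSDEs}

If the authorities bound a smooth index of misalignment instead, we obtain the second class of zones.

\begin{hypothesis}[smooth zone]\label{hyp:smooth}
The zone $K\subset\X$ is compact and convex, contains $0$ in its interior, and has a $C^1$ boundary with outward unit normal $\nn(y)$. Each $y\in\partial K$ carries the pair $(\nn(y),\dd(y))$, where $\dd:\partial K\to\X$ is continuous and $\ip{\nn(y)}{\dd(y)}>0$.
\end{hypothesis}

From now on one of the two hypotheses is in force, and the collection of pairs is called the \emph{rule}. Let $\NN(y)$ and $\DD(y)$ be the convex cones generated by the vectors $\nn$ and $\dd$, respectively, of the pairs carried by $y\in K$. Both are $\{0\}$ in the interior, and $\NN(y)$ is the normal cone of $K$ at $y$.

To each pair $(\nn,\dd)$ we attach a \emph{regular point} $y$, that is, a point which carries this pair and no other. For every compact set $Z\subset\{z:\ip{\nn}{z}>0\}$ there is then $\eta_0>0$ such that
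\begin{equation}\label{eq:regular}
y-\eta z\in K\qquad\text{for all } z\in Z,\ 0\le\eta\le\eta_0 .
\end{equation}
Indeed, the open sets $\{z:y-\eta z\in\operatorname{int}K\}$ increase to $\{z:\ip{\nn}{z}>0\}$ as $\eta\downarrow0$.

Let $\mathbb{A}$ be the set of adapted c\`adl\`ag processes $M\in\HH$ of finite variation such that $E\int_{[0,\infty)}e^{-t}d|M|(t)<\infty$. We set $M(0-)=0$, so that $dM$ may have an atom at zero.

\begin{definition}\label{def:eq}
An \emph{equilibrium} for the fundamentals $V\in\HH$ is a process $M\in\mathbb{A}$ such that $X\triangleq V-M$ and $Y\triangleq\PV X$ satisfy, almost surely,
\[
Y(t)\in K\ \text{ for all } t\ge0,\qquad \frac{dM}{d|M|}(t)\in\DD\big(Y(t)\big)\ \text{ for $d|M|$-almost every } t .
\]
The rule is \emph{determinate} if every $V\in\HH$ has exactly one equilibrium. It is \emph{linear} if there is a positive definite $A$ such that $\dd\in\R^+A\nn$ for every pair $(\nn,\dd)$.
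\end{definition}

In a Brownian filtration and for It\^o fundamentals, an equilibrium solves the coupled system with random coefficients
\begin{align*}
dX(t)&=\mu(t)dt+\sigma(t)dW(t)-dM(t),\qquad dM(t)\in\DD\big(Y(t)\big)\,d|M|(t),\\[4pt]
dY(t)&=\big[Y(t)-X(t)\big]dt+Z(t)dW(t),\qquad Y(t)\in K,\quad t\geq 0 .
\end{align*}
Unlike in a reflected BSDE, the constraint is imposed on the backward component while the push acts on the forward one.

\section{Solvability And Sensitivity Analysis Under Linear Rules}\label{sec:linear}

We begin with a duality relation.

\begin{lemma}\label{lem:dual}
Let $X\in\HH$ and $C\in\mathbb{A}$, and suppose that $Y=\PV X$ is bounded. Then
\[
(X,C)_{\HH}=E\int_{[0,\infty)}e^{-t}\ip{Y(t)}{dC(t)} .
\]
\end{lemma}
\pf Integration by parts shows that
\[
e^{-t}\ip{Y(t)}{C(t)}+\int_0^te^{-s}\ip{X(s)}{C(s)}ds-\int_{[0,t]}e^{-s}\ip{Y(s)}{dC(s)}
\]
is a local martingale starting from zero. Since $e^{-t}|C(t)|\le\int_{[0,t]}e^{-(t-s)}e^{-s}d|C|(s)$, the first term is dominated by an integrable random variable and tends to zero. The other two terms are dominated as well. It remains to take expectations and let $t\to\infty$. \epf

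\begin{theorem}\label{thm:linear}
Every linear rule is determinate. If $\ip{x}{Ax}\ge\alpha|x|^2$ with $\alpha>0$, the equilibria $M,M'$ for $V,V'\in\HH$ satisfy $\|M-M'\|\le\alpha^{-1}|A|\,\|V-V'\|$, where $|A|$ is the operator norm.
\end{theorem}
\pf We have $\DD(y)=A\NN(y)$. Hence $M=AC$ is an equilibrium exactly when $C\in\mathbb{A}$, $Y\in K$ and $dC/d|C|\in\NN(Y)$. For two equilibria, Lemma \ref{lem:dual} and the definition of the normal cone give
\[
(X-X',C-C')_{\HH}=E\int_{[0,\infty)}e^{-t}\big(\ip{Y-Y'}{dC}+\ip{Y'-Y}{dC'}\big)\ge0 .
\]
As $X-X'=V-V'-A(C-C')$, we obtain $\alpha\|C-C'\|\le\|V-V'\|$. This proves the estimate and uniqueness.

For existence, let $\delta_K(p)\triangleq\max_{y\in K}\ip{p}{y}$, which lies between two positive multiples of $|p|$. For a locally integrable path $c$, put
\[
J(c)\triangleq\sup\left\{-\int_0^\infty\Big\langle c(t),\frac{d}{dt}\big(e^{-t}\psi(t)\big)\Big\rangle dt\ :\ \psi\in C^1_c([0,\infty);K)\right\}.
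\]
By the usual dual description of total variation, $J(c)<\infty$ exactly when $c$ has a right-continuous version with $\int_{[0,\infty)} e^{-t}d|c|<\infty$, and then $J(c)=\int_{[0,\infty)} e^{-t}\delta_K(dc/d|c|)\,d|c|$. For $C\in\HH$ this version is $\lim_kk\int_t^{t+1/k}C(s)ds$, which is adapted. Thus $j(C)\triangleq E[J(C)]$ is finite exactly on $\mathbb{A}$. The functional $j$ is convex and positively homogeneous. It is lower semicontinuous on $\HH$ by Fatou's lemma, since $J$ is lower semicontinuous in $L^1_{\rm loc}$.

The resolvent $(I+\delta\,\partial j)^{-1}$ is therefore defined on all of $\HH$ and nonexpansive. For small $\delta>0$ we have $|I-\delta A|<1$, so the map
\[
C\longmapsto(I+\delta\,\partial j)^{-1}\big(C+\delta(V-AC)\big)
\]
is a contraction. Its fixed point satisfies $X\triangleq V-AC\in\partial j(C)$. By homogeneity this means that
\begin{equation}\label{eq:foc}
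(X,C')_{\HH}\le j(C')\quad\text{for all } C'\in\HH,\qquad (X,C)_{\HH}=j(C)<\infty .
\end{equation}
Taking $C'=p\,1_\Gamma1_{[t,\infty)}$ with $p\in\X$ and $\Gamma\in\F(t)$ gives $\ip{p}{Y(t)}\le\delta_K(p)$. By right-continuity, $Y(\cdot)$ stays in $K$. Lemma \ref{lem:dual} and the equality in \eqref{eq:foc} now yield
\[
E\int_{[0,\infty)} e^{-t}\Big[\delta_K\Big(\frac{dC}{d|C|}\Big)-\Big\langle Y,\frac{dC}{d|C|}\Big\rangle\Big]d|C|=0 .
\]
The integrand is nonnegative, so it vanishes. This says that $dC/d|C|\in\NN(Y)$. \epf

\begin{remark}
The proof is valid in any filtration satisfying the usual conditions. A random coefficient $\gamma(\cdot)$, bounded away from zero and infinity, is therefore covered by passing to the clock $\int_0^tds/\gamma(s)$.
\end{remark}

\section{A Finite Game And The Construction Of Self-Fulfilling Equilibria}\label{sec:game}

\subsection{The game}

Think of $h$ and $z$ as the differences between the values of $X$ and of $Y$ in two equilibria. If $\ip{\nn}{z}>0$, the first equilibrium can be on the boundary at a point with normal $\nn$ while the second is inside the zone. An intervention then moves $h$ in the direction $-\dd$. If $\ip{\nn}{z}<0$, the roles are reversed. Over short times discounting is negligible, which suggests the following game.

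\begin{definition}\label{def:game}
From a state $(h,z)\in\X\times\X$ there are three kinds of \emph{moves}.
\begin{itemize}
\item \emph{News} $\varepsilon\in\X$ leads to $(h,z+\varepsilon)$ or $(h,z-\varepsilon)$, according to a fair coin.
\item A \emph{wait} of length $t>0$ leads to $(h,z-th)$.
\item A \emph{push} with a pair $(\nn,\dd)$ and size $s\ne0$ leads to $(h-s\dd,z)$. It is \emph{allowed} only if $s\ip{\nn}{z}>0$.
\end{itemize}
A \emph{plan} is a finite rooted tree whose inner nodes are labeled by moves, with two children at news and one child otherwise. It \emph{wins} from $(h,z)$ if, along every branch, all pushes are allowed and the final state has norm less than $1/2$. Let $\Win$ be the set of states from which some plan wins, and $\Win_h\triangleq\{z:(h,z)\in\Win\}$.
\end{definition}

A given plan wins from an open set of states. Hence $\Win$ is open, and it contains the origin. A state belongs to $\Win$ if some allowed move leads only to states of $\Win$. In particular, each section $\Win_h$ is open and midpoint convex, and so it is convex.

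\subsection{From winning plans to multiple equilibria}

Alongside the target zone we consider the linear FBSDE with random coefficients
\begin{equation}\label{eq:lin}
X(t)=-\int_0^t\kappa(s)\ip{\nn(s)}{Y(s)}\,\dd(s)\,ds,\qquad Y=\PV X ,
\end{equation}
where $\kappa(\cdot)\ge0$ is bounded, $(\nn(\cdot),\dd(\cdot))$ takes values among the pairs of the rule, and all three are progressively measurable.

\begin{proposition}\label{prop:build}
Suppose that $\Win=\X\times\X$, and let $\lambda>0$. There is a bounded adapted $V(\cdot)$ with uniformly Lipschitz paths which has a continuum of equilibria with distinct values of $Y(0)$. In each of them $M(\cdot)$ is Lipschitz and has bounded total variation. Any two satisfy $|X(t)-X'(t)|+|Y(t)-Y'(t)|\le Ce^{-\lambda t}$ for a constant $C$. Moreover, some system \eqref{eq:lin} has a nonzero bounded solution.
\end{proposition}
\pf By compactness, the closed unit ball of $\X\times\X$ is a finite union of compact sets $B_1,\dots,B_l$, on each of which a single plan wins. We may assume that every plan begins with the news $\varepsilon=0$. Below, $c$ and $c_0$ denote positive constants that depend only on these sets and plans.

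\emph{Step 1: playing a plan in real time.} Let $\tau\in(0,1/2)$. Fix a smooth nondecreasing $\rho:[0,1]\to[0,1]$ that equals $0$ on $[0,1/3]$ and $1$ on $[2/3,1]$. We let $(h,z)$ evolve according to
\begin{equation}\label{eq:z}
dz(t)=\big(z(t)-h(t)/\tau\big)dt+d\zeta(t),
\end{equation}
where $h(\cdot)$ and the martingale $\zeta(\cdot)$ are prescribed as follows for a move that begins at time $t_0$.
\begin{itemize}
\item A wait of length $t$ lasts $\tau t$. Both $h$ and $\zeta$ are constant.
\item News $\varepsilon$ lasts $\tau^2$. The coin is the sign $\chi$ of $W(t_0+\tau^2)-W(t_0)$. The process $h$ is constant, and $\zeta(t)=\zeta(t_0)+\varepsilon E[\chi|\F(t)]$.
\item A push lasts $\tau^2$. Here $\zeta$ is constant and $h(t)=h(t_0)-s\dd\,\rho\big((t-t_0)/\tau^2\big)$.
\end{itemize}
Play a plan from a state of its set $B_i$. This takes time at most $c\tau$, and $|h|+|z|\le c$ throughout, by Gronwall's inequality. At the end of each move, $h$ has exactly its value in the game. The term $-h/\tau$ in \eqref{eq:z} contributes exactly $-th$ during a wait and $O(\tau)$ during any other move, and the term $z$ contributes $O(\tau)$ in total. Hence $z$ is within $c\tau$ of its value in the game at the end of each move and throughout each push. The strict inequalities of Definition \ref{def:game} hold uniformly on $B_i$. Thus, for all small $\tau$,
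\begin{equation}\label{eq:margin}
s\ip{\nn}{z(t)}\ge c_0\ \text{ during every push, and the final state has norm at most } 1/2 .
\end{equation}

\emph{Step 2: iteration.} Start at time $1$ from $(0,z_0)$ with $|z_0|=1$, and proceed in rounds $k=0,1,\dots$. Round $k$ begins at a state of norm at most $2^{-k}$. Choose the first $i$ such that $2^k$ times this state lies in $B_i$, and play the corresponding plan with all $\varepsilon$ and $s$ multiplied by $2^{-k}$. By linearity, the round ends at a state of norm at most $2^{-k-1}$.

The moves begin at stopping times and their durations are bounded below. This defines a continuous adapted process $(h,z)$ on $[1,\infty)$, and $\zeta$ is a bounded martingale. During round $k$ we have $|h|+|z|\le c2^{-k}$. Since a round lasts at most $c\tau$, we can fix $\tau$ so small that $|h(t)|+|z(t)|\le Ce^{-\lambda t}$.

\emph{Step 3: two equilibria.} During a push, let $y$ be the regular point of its pair and $\varsigma\in\{+,-\}$ the sign of $s$. Only finitely many pairs occur. By \eqref{eq:regular} and \eqref{eq:margin}, we can fix $\eta>0$ such that $\pm\eta z(t)/2\in K$ at all times and $y-\varsigma\eta z(t)\in K$ during every push.

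Let $\varphi:[0,1]\to[0,1]$ be smooth, equal to $1$ on $[1/3,2/3]$ and to $0$ near both endpoints. During a push we evaluate $\varphi$ and $\rho$ at $(t-t_0)/\tau^2$. Set $S(t)\triangleq\varphi\cdot\big(y-\varsigma\eta z(t)/2\big)$ during pushes and $S(t)\triangleq0$ otherwise. Since $\zeta$ is constant during pushes, $S$ has $C^2$ paths, and $S,\dot S,\ddot S$ are adapted and bounded. Define
\begin{equation}\label{eq:XY}
Y^\pm\triangleq S\pm\frac{\eta}{2}\,z,\qquad X^\pm\triangleq S-\dot S\pm\frac{\eta}{2\tau}\,h .
\end{equation}
By \eqref{eq:z}, $dY^\pm=(Y^\pm-X^\pm)dt\pm\eta\,d\zeta/2$. Hence $Y^\pm=\PV X^\pm$ on $[1,\infty)$.

Let $M^\pm(1)=0$. During a push of sign $\varsigma$ and actual size $s$, put $dM^{\varsigma}\triangleq(\eta/\tau)|s|\,\dd\,d\rho$ and keep $M^{-\varsigma}$ constant. Outside pushes keep both constant. These processes are Lipschitz, and their total variation is bounded because the sizes decay like $2^{-k}$. Also $M^+-M^-=-\eta h/\tau$, so that
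\[
V\triangleq X^++M^+=X^-+M^-
\]
is bounded, adapted and uniformly Lipschitz, with $V(1)=0$. Outside pushes, $Y^\pm=\pm\eta z/2\in K$. During a push,
\[
Y^{\varsigma}=\varphi\,y+(1-\varphi)\frac{\varsigma\eta z}{2},\qquad
Y^{-\varsigma}=\varphi\,(y-\varsigma\eta z)-(1-\varphi)\frac{\varsigma\eta z}{2}
\]
are convex combinations of points of $K$. Finally, $M^\varsigma$ moves only when $\varphi=1$, and then $Y^\varsigma=y$ and $\dd\in\DD(y)$.

\emph{Step 4: a continuum.} Set $V=M^\pm=0$ on $[0,1]$. For $\Gamma\in\F(1)$, let $M\triangleq1_\Gamma M^++1_{\Gamma^c}M^-$. After time $1$ the corresponding $Y$ equals $1_\Gamma Y^++1_{\Gamma^c}Y^-$, and for $t\le1$
\[
Y(t)=e^{t-1}\big(P[\Gamma|\F(t)]-\tfrac12\big)\eta z_0\in K .
\]
So $M$ is an equilibrium, and the events $\Gamma=\{W(1)\le a\}$, $a\in\R$, give distinct values of $Y(0)$. The decay estimate follows from Step 2.

The difference $X^+-X^-$ solves \eqref{eq:lin} with $\kappa=0$ outside pushes and $\kappa=s\,(d\rho/dt)/(\tau\ip{\nn}{z})$ during them. This $\kappa$ is nonnegative and bounded by \eqref{eq:margin}, since the factors $2^{-k}$ cancel. \epf

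\begin{remark}[intramarginal feedback does not help]
Add to $X(t)$ a term $\int_0^tb(s,X(s),Y(s))ds$, where the random field $b$ is progressively measurable and uniformly Lipschitz in $(x,y)$, and $b(\cdot,0,0)$ is bounded. If $\Win=\X\times\X$, some adapted Lipschitz $V(\cdot)$ still has two equilibria. To see this, start at time $0$ and add $(\tau/\eta)[b(t,X^+,Y^+)-b(t,X^-,Y^-)]$ to $\dot h$. By \eqref{eq:z} and \eqref{eq:XY}, this term is a Lipschitz function of $(h,z)$. It is bounded by a constant times $|h|+|z|$, uniformly in $\eta$ and $\tau$. It therefore adds only $O(\tau2^{-k})$ to the errors of round $k$, and Steps 1--3 apply with $V\triangleq X^\pm+M^\pm-\int_0^\cdot b(s,X^\pm,Y^\pm)ds$.
\end{remark}

\subsection{Driftless fundamentals}

In a parity grid, the drift of $V(\cdot)$ can be replaced by a small risk that the rates end up in a corner of the zone.

\begin{proposition}\label{prop:mart}
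Consider a parity grid with $0<\theta_{ij}<1$ for all $i\ne j$, and suppose that $\Win=\X\times\X$. There is a bounded progressively measurable $\sigma(\cdot)$ such that $V=\int_0^\cdot\sigma(t)dW(t)$ is bounded and has a continuum of equilibria with distinct values of $Y(0)$.
\end{proposition}
\pf We keep the plans, the rounds, the waits and the news of the preceding proof, and change only the way a push is carried out. Write $X^\pm=\bar X\pm\eta h/(2\tau)$ and $Y^\pm=\bar Y\pm\eta z/2$. Fix $r>0$ such that $K$ contains the closed ball of radius $4r$ about $0$. Outside pushes, $V$ and $M^\pm$ are constant and $\bar X=\bar Y$ rests at a point $q$ with $|q|\le r$. Initially $q=0$.

\emph{Step 1: three operations.} Each of the following operations satisfies \eqref{eq:pv}, by It\^o's formula. We write $x^\pm,y^\pm$ for the values at its starting time $t_0$. The parameters $R$ and $\nu$ will be large.

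In a \emph{hold}, $V$ and $M^\pm$ are constant for a time $\tau^2$ and $\dot Y^\pm=Y^\pm-X^\pm$. Each $Y^\pm$ moves along a segment, so it stays in $K$ if its endpoints are in $K$.

For a \emph{collapse}, let $v\triangleq\beta\pi\ee_1$, a vertex of $K$. The cones $\DD(v)$ and $\DD(-v)$ are generated by the bases $(\dd_{1j})_{j\ne1}$ and $(\dd_{j1})_{j\ne1}$ of $\X$. They contain $v$ and $-v$, respectively, in their interiors, because $\sum_j\dd_{1j}/(1-\theta_{1j})$ and $-\sum_j\dd_{j1}/\theta_{j1}$ are positive multiples of $v$. Put $p(t)\triangleq\nu(W(t)-W(t_0))$ and $dV=Rv\,dp$ until $|p|=1$. At that time, the interventions $x^\pm+(R-1)pv$ bring both $X^\pm$ to $pv$. From then on everything is constant, with $Y^\pm=pv$. Given a bound on $|x^\pm|$, these interventions belong to $\DD(pv)$ when $R$ is large. Before that time $Y^\pm=f^\pm(p)$, where
\[
\tfrac12\nu^2(f^\pm)''=f^\pm-x^\pm-Rvp,\qquad f^\pm(1)=v,\quad f^\pm(-1)=-v .
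\]
As $\nu\to\infty$, $f^\pm(p)\to pv$ in $C^1[-1,1]$. For large $\nu$ we thus have $|f^\pm(p)-pv|\le4r(1-|p|)$, and so $Y^\pm\in K$. Note that $f^\pm(0)=\big(1-1/\cosh(\sqrt2/\nu)\big)x^\pm$.

In a \emph{gamble} with vector $\xi\in\X$ and level $p_1\in(1,2]$, put $p(t)\triangleq1+\nu(W(t)-W(t_0))$ and $dV=\xi\,dp$ until $p$ leaves $(0,p_1)$. If $p$ reaches $0$, a collapse follows. If it reaches $p_1$, the construction goes on. During the gamble $Y^\pm=g^\pm(p)$, where $g^\pm$ solves on $[0,2]$
\[
\tfrac12\nu^2(g^\pm)''=g^\pm-x^\pm-\xi(p-1),\qquad
g^\pm(0)=\Big(1-\frac1{\cosh(\sqrt2/\nu)}\Big)(x^\pm-\xi),\quad g^\pm(1)=y^\pm .
\]
For $\nu\ge1$ and an absolute constant $c$, these linear equations give
\begin{equation}\label{eq:gamble}
\begin{aligned}
|g^\pm(p)-py^\pm|&\le c\nu^{-2}\big(|x^\pm|+|y^\pm|+|\xi|\big),\\
|(g^+-g^-)(p)-p(y^+-y^-)|&\le c\nu^{-2}\big(|x^+-x^-|+|y^+-y^-|\big).
\end{aligned}
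\end{equation}

\emph{Step 2: a push.} Call \emph{ideal} the values obtained with $\eta=0$ and $\nu=\infty$. Ideally, a gamble that reaches its level multiplies $\bar Y$ by $p_1$ and adds $(p_1-1)\xi$ to $\bar X$. By the choice of $\xi$, a subsequent hold can then be made to end at any given point. A push with regular point $y$, actual size $s$ and sign $\varsigma$ consists of the following stages.
\begin{itemize}
\item[(a)] A gamble of level $1+\tau$, followed by a hold. The vector $\xi$ is such that ideally the hold ends at $\bar Y=y/(1+\tau)$.
\item[(b)] A gamble whose level is the first $p>1$ with $\ip{\nn}{g^\varsigma(p)}=\beta$. Ideally this level is $1+\tau$, and $\bar Y$ arrives at $y$. The vector $\xi$ is such that ideally the hold in (c) ends at $\bar Y=0$.
\item[(c)] A jump of $M^\varsigma$ by $(\eta/\tau)|s|\dd$, followed by a hold.
\item[(d)] A gamble of level $1+\tau$, with $\xi$ such that exactly $\bar X=\bar Y$ at that level. This is a linear equation for $\xi$ with coefficient $\tau+O(\nu^{-2})$.
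\end{itemize}

\emph{Step 3: choice of the parameters.} Suppose that $\nu\ge1/\tau$ and that all levels are at most $1+2\tau$. By \eqref{eq:gamble}, a completed push in round $k$ changes $h$ as in the game and changes $z$ by at most $c\tau2^{-k}$. We can therefore fix $\tau$ as before. Then each completed round halves the bound on the state, and $\varsigma\ip{\nn}{g^+(p)-g^-(p)}>0$ in stage (b) for $1\le p\le1+2\tau$.

The ideal values of $\bar X$ and $\xi$ are bounded uniformly in $|q|\le r$. Fix $R$ large enough for all values within distance one of them. As $\eta\to0$ and $\nu\to\infty$, the true values converge to the ideal ones, uniformly over all pushes. For small $\eta$ and large $\nu$, the level in (b) is thus at most $1+2\tau$, and (d) ends at a new resting point with $|q|\le r$.

In (a), in (d) and in the part $p\le1$ of (b), the ideal rates remain in a compact subset of the interior of $K$. In the remaining part of (b), all constraints but one are slack, and $\ip{\nn}{Y^{-\varsigma}}<\ip{\nn}{Y^\varsigma}\le\beta$. The hold in (c) joins points of $K$, and the jump takes place when $Y^\varsigma$ is on the face that carries $\dd$.

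All processes are bounded, and so is the total variation of $M^\pm$. Each round lasts at least $\tau^2$. The process $V$ moves only in gambles and collapses, with the bounded integrand $\sigma=\nu\xi$ or $\sigma=\nu Rv$. Step 4 of the preceding proof now gives the continuum. \epf

\section{Characterization Of The Determinate Intervention Rules}\label{sec:main}

\subsection{The main results}

\begin{theorem}\label{thm:main}
Under Hypothesis \ref{hyp:grid} or Hypothesis \ref{hyp:smooth}, the following are equivalent.
\begin{itemize}
\item[(i)] The rule is linear.
\item[(ii)] The rule is determinate.
\item[(iii)] Every bounded adapted $V(\cdot)$ with uniformly Lipschitz paths has at most one equilibrium.
\item[(iv)] No system \eqref{eq:lin} has a nonzero bounded solution.
\end{itemize}
If they fail, all the conclusions of Proposition \ref{prop:build} hold, for every $\lambda>0$.
\end{theorem}

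\begin{theorem}\label{thm:grid}
Under Hypothesis \ref{hyp:grid}, the rule is determinate if and only if $N=2$ or \eqref{eq:sym} holds. If it is not determinate and $0<\theta_{ij}<1$ for all $i\ne j$, there is a continuum of equilibria for some bounded $V=\int_0^\cdot\sigma(t)dW(t)$ with bounded adapted $\sigma(\cdot)$.
\end{theorem}

\noindent\textbf{Proof of both theorems.} Theorem \ref{thm:linear} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial. Under (i), write a bounded solution of \eqref{eq:lin} as $X=-AC$. Then $dC/dt$ is a bounded nonnegative multiple of $\ip{\nn}{Y}\nn$. Lemma \ref{lem:dual} gives $-(AC,C)_{\HH}\ge0$, so $C=0$ and (iv) holds.

Propositions \ref{prop:smooth} and \ref{prop:gridgame} below show that $\Win=\X\times\X$ for every nonlinear rule. By Proposition \ref{prop:build}, (iii) and (iv) then fail. Theorem \ref{thm:grid} follows from Proposition \ref{prop:gridgame}, Theorem \ref{thm:linear} and Propositions \ref{prop:build} and \ref{prop:mart}. \epf

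\begin{corollary}\label{cor:ster}
For $N\ge3$, the rule of Example \ref{ex:ster} is determinate if and only if $a_i=b_i$ for every $i$.
\end{corollary}
\pf If $a=b$, then \eqref{eq:sym} holds. Conversely, \eqref{eq:sym} implies $\theta_{ij}+\theta_{ji}=1$, which here reads $a_ia_j=b_ib_j$. For distinct $i,j,k$ we get $b_i^2=(b_ib_j)(b_ib_k)/(b_jb_k)=a_i^2$. \epf

\begin{example}
On the unit disc, let $\dd(y)=y+\delta y_1(-y_2,y_1)$. The vectors $\dd(1,0)=(1,\delta)$ and $\dd(-1,0)=(-1,\delta)$ are not parallel when $\delta\ne0$. So this analytic perturbation of the normal rule is determinate only for $\delta=0$.
\end{example}

It remains to solve the game. For $z\in\X$, let $\LL(z)$ be the linear span of the vectors $\dd$ of all pairs with $\ip{\nn}{z}=0$. The next lemma shows that a small piece of news can make a forbidden push available.

\begin{lemma}\label{lem:moves}
(a) Let $(\nn,\dd)$ and $(\nn',\dd')$ be pairs with linearly independent normals. If $(h-s\dd,0)$ and $(h-s'\dd',0)$ lie in $\Win$ for some $s,s'\ne0$, then $(h,0)\in\Win$.

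(b) Suppose that $\X\times\{0\}\subset\Win$. If $h-h'\in\LL(z)$, then $(h,z)\in\Win$ if and only if $(h',z)\in\Win$.

(c) Suppose that $\X\times\{0\}\subset\Win$. Then $(h,z)\in\Win$ for every $h\in\R^+z+\LL(z)$.
\end{lemma}
\pf (a) Choose $\varepsilon$ with $s\ip{\nn}{\varepsilon}>0>s'\ip{\nn'}{\varepsilon}$, so small that $(h-s\dd,\varepsilon)$ and $(h-s'\dd',-\varepsilon)$ lie in the open set $\Win$. Allowed pushes lead to these states from $(h,\varepsilon)$ and $(h,-\varepsilon)$. Hence $\pm\varepsilon\in\Win_h$, and $0\in\Win_h$.

(b) It suffices to show that $(h-s\dd,z)\in\Win$ implies $(h,z)\in\Win$ when $\ip{\nn}{z}=0$ and $s\ne0$. Pick $\delta>0$ with $(1+\delta)z\in\Win_{h-s\dd}$. Then pick $\varepsilon$ with $s\ip{\nn}{\varepsilon}>0$, so small that
\[
z'\triangleq(1+\delta)z+\delta\varepsilon\in\Win_{h-s\dd}\qquad\text{and}\qquad-\varepsilon\in\Win_h .
\]
The push from $(h,z')$ is allowed, so $z'\in\Win_h$. By convexity, $z=\big(z'+\delta(-\varepsilon)\big)/(1+\delta)\in\Win_h$.

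(c) For $a>0$, a wait of length $1/a$ leads from $(az,z)$ to $(az,0)\in\Win$. Now apply (b). \epf

\subsection{Smooth zones}

\begin{proposition}\label{prop:smooth}
Under Hypothesis \ref{hyp:smooth}, either the rule is linear or $\Win=\X\times\X$.
\end{proposition}
\pf If $m=1$, the rule is linear with $A=I$. Let $m\ge2$. Every unit vector is the normal at some point of $\partial K$. We shall repeatedly use the following fact:
\begin{equation}\label{eq:span}
\text{if $\Sigma$ is dense in the unit sphere, then } \{\dd(y):\nn(y)\in\Sigma\}\text{ spans }\X .
\end{equation}
Otherwise some unit vector $p$ is orthogonal to that set. Choose $y_k$ with $\Sigma\ni\nn(y_k)\to p$, and let $y$ be a limit point of $(y_k)$. Then $\ip{\nn(y)}{\dd(y)}=\ip{p}{\dd(y)}=0$, which is impossible.

\emph{Step 1: $\X\times\{0\}\subset\Win$.} If not, take $h$ of least norm with $(h,0)\notin\Win$; then $h\ne0$. By \eqref{eq:span} there is a pair with $\ip{\dd}{h}\ne0$. Applying \eqref{eq:span} to the sphere without $\pm\nn$, we find a second pair with $\ip{\dd'}{h}\ne0$ and $\nn'\ne\pm\nn$. Both lines $h+\R\dd$ and $h+\R\dd'$ contain points of smaller norm than $h$. This contradicts Lemma \ref{lem:moves}(a).

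By compactness, we may now fix $r>0$ such that
\begin{equation}\label{eq:tube}
(h,\varepsilon)\in\Win\qquad\text{whenever } |h|\le1,\ |\varepsilon|<r .
\end{equation}

\emph{Step 2: $\Win_0=\X$.} For every $z$ we have $\R z+\LL(z)=\X$. Indeed, a unit vector orthogonal to this space would be the normal $\nn$ of a pair with $\dd\in\LL(z)$, and so $\ip{\nn}{\dd}=0$.

Let $z\notin\Win_0$. By Lemma \ref{lem:moves}(c), $z\notin\LL(z)$, so $\LL(z)$ is a hyperplane. Let $h\in\LL(z)$ be a unit vector and $|\varepsilon|<r$. By Lemma \ref{lem:moves}(b), $z\notin\Win_{\pm h}$. Since $-\varepsilon\in\Win_{\pm h}$, convexity gives $z'\triangleq2z+\varepsilon\notin\Win_{\pm h}$. Write $h\in az'+\LL(z')$ with $a\in\R$. Lemma \ref{lem:moves}(c), applied to $h$ and to $-h$, forces $a=0$. Thus
\[
\LL(z)\subset\LL(2z+\varepsilon)=\LL(z+\varepsilon/2)\qquad\text{for all } |\varepsilon|<r .
\]
It follows that the hyperplane $\LL(z)$ is locally constant on $\X\setminus\Win_0$.

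If this complement of an open convex set is nonempty, it contains a half-space $\{z:\ip{p}{z}\ge c\}$ with $|p|=1$. On this half-space $\LL$ equals a fixed hyperplane. Every unit vector other than $\pm p$ is orthogonal to some point of the half-space. So $\dd(y)$ lies in the fixed hyperplane whenever $\nn(y)\ne\pm p$, contrary to \eqref{eq:span}.

\emph{Step 3: the sections are half-spaces or all of $\X$.} Both $\ip{\nn(y)}{\dd(y)}$ and $\ip{\nn(y)}{y}$ are positive on $\partial K$. Hence $\dd/|\dd|$ is homotopic to the homeomorphism $y\mapsto y/|y|$ of $\partial K$ onto the unit sphere, and so it is onto. Every $h\ne0$ is therefore a positive multiple of $\dd$ for some pair $(\nn,\dd)$.

For any such pair and any $z$ with $\ip{\nn}{z}>0$, an allowed push leads from $(h,z)$ to $(0,z)\in\Win$. So the open convex set $\Win_h$ contains this open half-space, as well as $0$. Consequently
\begin{equation}\label{eq:G}
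\Win_h=\{z:\ip{G(h)}{z}>-1\}
\end{equation}
for a unique vector $G(h)$, which lies in $\R_+\nn$. By Step 2, \eqref{eq:G} also holds at $h=0$ with $G(0)\triangleq0$. By \eqref{eq:tube}, $|G|\le1/r$ on the unit ball.

\emph{Step 4: $G$ is linear.} Fix a pair $(\nn,\dd)$ and $s\in\R$. By Lemma \ref{lem:moves}(b), the sets $\Win_{h+s\dd}$ and $\Win_h$ have the same intersection with $\nn^\perp$. By \eqref{eq:G}, the two corresponding linear forms agree on $\nn^\perp$. That is,
\[
G(h+s\dd)-G(h)\in\R\nn\qquad\text{for all } h .
\]
If $(\nn',\dd')$ is a pair with $\nn'\ne\pm\nn$, the second difference
\[
G(h+s\dd+s'\dd')-G(h+s\dd)-G(h+s'\dd')+G(h)
\]
therefore lies in $\R\nn\cap\R\nn'=\{0\}$. Such vectors $\dd'$ span $\X$ by \eqref{eq:span}. So $G(h+s\dd)-G(h)$ does not depend on $h$, and equals $G(s\dd)$. Since the vectors $\dd$ span $\X$, the map $G$ is additive. Being bounded near $0$, it is linear.

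\emph{Step 5: conclusion.} We know that $G\dd\in\R_+\nn$ for every pair. If $G$ is singular, the unit vectors outside its range are dense in the sphere, and $G\dd=0$ for the corresponding pairs. Then $G=0$ by \eqref{eq:span}, and $\Win=\X\times\X$ by \eqref{eq:G}. If $G$ is invertible, put $A\triangleq G^{-1}$. Then $\dd\in\R^+A\nn$ for every pair, and so $\ip{\nn}{A\nn}>0$ for every unit vector $\nn$. The rule is linear. \epf

\subsection{Parity grids}

\begin{proposition}\label{prop:gridgame}
Under Hypothesis \ref{hyp:grid}, the rule is linear if $N=2$ or \eqref{eq:sym} holds. In all other cases $\Win=\X\times\X$.
\end{proposition}
\pf For $N=2$ take $A=I$. If $\theta_{ij}=w_i/(w_i+w_j)$, take $Ax\triangleq\pi(w_1x_1,\dots,w_Nx_N)$. Then $A\nn_{ij}=(w_i+w_j)\dd_{ij}$ and $\ip{x}{Ax}=\sum_iw_ix_i^2$.

Let $N=3$ and $\theta_{ij}+\theta_{ji}=1$. Then $0<\theta_{ij}<1$ and $\dd_{ji}=-\dd_{ij}$. Label the pairs with indices $12,23,31$ as $(\nn_k,\dd_k)$, $k=1,2,3$, so that $\sum_k\nn_k=0$. The matrix with entries $\ip{\nn_k}{\dd_l}$ has unit diagonal, negative off-diagonal entries and zero column sums. By the Perron--Frobenius theorem it annihilates a positive vector $(c_l)$, which means that $\sum_lc_l\dd_l=0$. Hence $A\nn_l\triangleq c_l\dd_l$ defines a linear map. The matrix $B_{kl}\triangleq\ip{\nn_k}{A\nn_l}$ has zero row and column sums. For $x=\sum_k\xi_k\nn_k\neq0$ we get $\ip{x}{Ax}=-\frac12\sum_{k\ne l}B_{kl}(\xi_k-\xi_l)^2>0$, so the rule is linear.

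Now let $N\ge3$ and suppose that \eqref{eq:sym} fails. We identify vectors of $\R^N$ that have the same projection. By Hypothesis \ref{hyp:grid}, for $i\ne j$ one of the vectors $\tilde\dd_{ij}$ and $-\tilde\dd_{ji}$ has the form
\[
\uu_{ij}=\theta\ee_i-(1-\theta)\ee_j\qquad\text{with } 0<\theta\le1 .
\]
In either case, the passage from $h$ to $h-s\uu_{ij}$ is a push with normal $\pm\nn_{ij}$, and it is allowed when $s(z_i-z_j)>0$.

\emph{Step 1: $\X\times\{0\}\subset\Win$.} If not, consider the vectors $h$ with $(h,0)\notin\Win$ that minimize the norm $\osc h$. Among them, take one with the fewest extreme (maximal or minimal) coordinates. Let $h_i$ be maximal, $h_j$ minimal, and let $k$ be a third index. For small $s>0$, the vector $h-s\uu_{ij}$ has all its coordinates in $[h_j,h_i]$, and fewer of them at the endpoints than $h$ has. So it has a smaller oscillation or fewer extreme coordinates, and $(h-s\uu_{ij},0)\in\Win$. The same is true of $h-s\uu_{ik}$ if $h_k<h_i$, and of $h+s\uu_{jk}$ if $h_k=h_i$. This contradicts Lemma \ref{lem:moves}(a).

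\emph{Step 2: $\LL(\pi\ee_l)=\X$ for some $l$.} In the coordinates $i,j$, the vectors $\tilde\dd_{ij},\tilde\dd_{ji}$ have determinant $\theta_{ij}+\theta_{ji}-1$. In the coordinates $i,j,k$, the vectors $\tilde\dd_{ij},\tilde\dd_{jk},\tilde\dd_{ki}$ have determinant
\[
\theta_{ij}\theta_{jk}\theta_{ki}-(1-\theta_{ij})(1-\theta_{jk})(1-\theta_{ki}).
\]
If $N=3$, a determinant of the first kind is nonzero by assumption. If $N\ge4$, a determinant of one of the two kinds is nonzero. Otherwise the positive numbers $w_1\triangleq1$ and $w_i\triangleq\theta_{i1}/\theta_{1i}$ would satisfy $\theta_{ij}/(1-\theta_{ij})=w_i/w_j$, which is \eqref{eq:sym}.

In both cases some index $l$ does not occur in that determinant. The span of $\{\tilde\dd_{jk}:j,k\ne l\}$ then contains $\ee_i$ for an index $i$ that does occur. It also contains $\uu_{ki}$, and hence $\ee_k$, for every $k\ne i,l$. So its projection is $\X$. Since $\ip{\nn_{jk}}{\pi\ee_l}=0$ for $j,k\ne l$, the claim follows. By Step 1 and Lemma \ref{lem:moves}(c),
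\begin{equation}\label{eq:line}
\X\times\R\pi\ee_l\subset\Win .
\end{equation}

\emph{Step 3: every state wins.} Given $(h,z)$, let $z^\pm\triangleq z\pm\Lambda\pi\ee_l$ with $\Lambda>\osc z$. At $z^+$ the coordinate $l$ is strictly the largest. For $k\ne l$, the pushes $h\mapsto h+s\uu_{kl}$ with $s>0$ are therefore allowed. They raise $h_k$ by any desired amount and change no other coordinate except $h_l$. Use them to make $h_k-z_k^+$ the same for all $k\ne l$. A wait of length one then leads into the set \eqref{eq:line}. So $z^+\in\Win_h$. At $z^-$ we lower the coordinates $h_k$ instead, and find $z^-\in\Win_h$. By convexity, $z\in\Win_h$. \epf

\section{Perfect Foresight Equilibria Under Asymmetric Sterilization}\label{sec:pf}

The last result shows that the multiplicity in Corollary \ref{cor:ster} has no deterministic counterpart.

\begin{theorem}\label{thm:pf}
For every rule of Example \ref{ex:ster} and every deterministic $V\in\HH$, there is exactly one deterministic equilibrium.
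\end{theorem}
\pf \emph{Existence.} For an integer $R$, consider the families $\ell=(\ell_{ij})_{i\neq j}$ of nonnegative functions that vanish after time $R$ and satisfy $\sum\ell_{ij}\le R$. They form a convex, weakly compact subset of $L^2$. Put $M=\sum\dd_{ij}\int_0^\cdot\ell_{ij}\,dt$ and $Y=\PV(V-M)$. Weak convergence of $\ell$ implies uniform convergence of $Y$. By the Kakutani--Fan--Glicksberg theorem, some $\ell$ maximizes
\[
\ell'\longmapsto\sum_{i\neq j}\int_0^R(Y_i-Y_j-\beta)\,\ell'_{ij}\,dt
\]
for its own $Y$. Thus, almost everywhere on $[0,R]$, we have $\ell_{ij}>0$ only where $Y_i-Y_j=\osc Y\ge\beta$, and $\sum\ell_{ij}=R$ where $\osc Y>\beta$.

The coordinates of $Y$ sum to zero. So where $\ell_{ij}>0$ we have $Y_i\ge\beta/N$ and $Y_j\le-\beta/N$, and hence $\ip{Y}{\dd_{ij}}\ge\beta/N$. By Fubini's theorem,
\[
(V-M,M)_{\HH}=\int_0^\infty e^{-t}\ip{Y}{dM}\ge\frac\beta N\sum_{i\ne j}\int_0^\infty e^{-t}\ell_{ij}\,dt .
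\]
Therefore $\|M\|\le\|V\|$, and the last sum is bounded uniformly in $R$.

Along a subsequence $R\to\infty$, the measures $\ell_{ij}dt$ converge vaguely on $[0,\infty)$ to measures $dL_{ij}$ with $\int e^{-t}dL_{ij}<\infty$. The functions $M$ converge to $\sum\dd_{ij}L_{ij}$ almost everywhere and weakly in $\HH$, and the present values converge locally uniformly. If the limit had $\osc Y>\beta$ at some time, then $\sum\ell_{ij}=R$ on a fixed interval for all large $R$, contradicting the bound. So $Y\in K$. Also, $dL_{ij}$ does not charge the open set $\{Y_i-Y_j<\beta\}$. The limit is an equilibrium.

\emph{Uniqueness.} Each vector of $\DD(y)$ is a nonnegative combination of linearly independent generators, with coefficients bounded by a constant times its norm. Hence a deterministic equilibrium can be written as
\[
M=\pi\mu,\qquad \mu\triangleq\sum_{i\neq j}(a_i\ee_i-b_j\ee_j)L_{ij},
\]
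where $dL_{ij}\ge0$ is carried by $\{Y_i-Y_j=\beta\}$ and $\int e^{-t}dL_{ij}<\infty$. Put $P_i\triangleq\sum_jL_{ij}$ and $Q_j\triangleq\sum_iL_{ij}$, and use primes for a second equilibrium. In the time variable $s=1-e^{-t}$, define
\[
u(s)\triangleq\int_t^\infty e^{-r}\big(\mu'(r)-\mu(r)\big)dr\in\R^N,
\]
and extend $u$ as a constant for $s\le0$. Then $\pi u=e^{-t}(Y-Y')$ and $u(1-)=0$. As measures on $(-\infty,1)$, the second derivatives in $s$ are
\begin{equation}\label{eq:uss}
\ddot u_k=a_k(dP_k-dP'_k)+b_k(dQ'_k-dQ_k).
\end{equation}
We claim that $U\triangleq\max_ku_k$ is convex. Being constant for $s\le0$, it is then nondecreasing, so $U\le0$. Exchanging the two equilibria gives $u=0$, and so $M=M'$.

A continuous function that has a local supporting line from below at every point is convex. So fix $s_0=1-e^{-t_0}\in[0,1)$, and let $S$ be the set of indices with $u_k(s_0)=U(s_0)$. It suffices to find a convex combination of the $u_k$, $k\in S$, that is convex near $s_0$.

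Let $I$ and $J$ index the maximal and the minimal coordinates of $Y(t_0)$ if $\osc Y(t_0)=\beta$, and let both be empty otherwise. Define $I',J'$ likewise. By continuity, near $t_0$ the measure $dL_{ij}$ vanishes unless $(i,j)\in I\times J$, and similarly for $dL'_{ij}$. If some $k\in S$ lies outside $J\cup I'$, then $u_k$ is convex near $s_0$ by \eqref{eq:uss}. Assume therefore that $S\subset J\cup I'$.

If $j\in S\cap J$, then for every $i\in I$
\[
e^{t_0}(u_i-u_j)(s_0)=\beta-(Y'_i-Y'_j)(t_0)\ge0 .
\]
Equality must hold because $j\in S$, and so $I\subset S\cap I'$. In the same way, $S\cap I'\ne\emptyset$ implies $J'\subset S\cap J$. One of these two premises holds, and each implies the other. Hence $I\subset S\cap I'$ and $J'\subset S\cap J$, and both sets are nonempty.

Near $s_0$, only the first term of \eqref{eq:uss} is then present for $k\in I$, and only the second for $k\in J'$. If $b_j=0$ for some $j\in J'$, then $u_j$ is affine near $s_0$ and we are done. Otherwise the second derivative of $\sum_{i\in I}u_i/a_i+\sum_{j\in J'}u_j/b_j$ equals
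\[
\Big(\sum_{i\in I}dP_i-\sum_{j\in J'}dQ_j\Big)+\Big(\sum_{j\in J'}dQ'_j-\sum_{i\in I}dP'_i\Big).
\]
Both brackets are nonnegative near $s_0$, since there $\sum_{i\in I}dP_i=\sum_{i,j}dL_{ij}$ and $\sum_{j\in J'}dQ'_j=\sum_{i,j}dL'_{ij}$. Normalizing the weights proves the claim. \epf

\section{Conclusion}

For the smooth zones of Hypothesis \ref{hyp:smooth} and the parity grids of Hypothesis \ref{hyp:grid}, expectations select one equilibrium for all random fundamentals exactly when the intervention rule is linear. Monotonicity relative to a constant matrix, a familiar sufficient condition for coupled FBSDEs, is thus also necessary in this setting. For a grid of three or more currencies governed by national sterilization coefficients, it requires each bank to respond equally to gains and to losses of reserves. Perfect foresight imposes no such requirement.

Three questions remain open. The first is whether a nonlinear rule can have several equilibria when the fundamentals are a Brownian motion with constant coefficients. The second is whether, under a nonlinear rule, every random $V(\cdot)$ has an equilibrium in the given filtration. The third is the classification for polyhedral zones other than the grid, where there may be too few normals for the arguments of Section \ref{sec:main} to force linearity.

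\begin{thebibliography}{99}
\bibitem{AM} G. Ascari and S. Mavroeidis, The unbearable lightness of equilibria in a low interest rate environment, \emph{J. Monetary Econ.} 127 (2022), 1--17.
\bibitem{AH} R. J. Aumann and S. Hart, Bi-convexity and bi-martingales, \emph{Israel J. Math.} 54 (1986), 159--180.
\bibitem{BEK} P. Bank and N. El Karoui, A stochastic representation theorem with applications to optimization and obstacle problems, \emph{Ann. Probab.} 32 (2004), 1030--1067.
\bibitem{BR} P. Bank and F. Riedel, Optimal consumption choice with intertemporal substitution, \emph{Ann. Appl. Probab.} 11 (2001), 750--788.
\bibitem{Burk} D. L. Burkholder, A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional, \emph{Ann. Probab.} 9 (1981), 997--1011.
\bibitem{CH} A. Cadenillas and U. G. Haussmann, The stochastic maximum principle for a singular control problem, \emph{Stochastics Stochastics Rep.} 49 (1994), 211--237.
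\bibitem{DO} K. R. Dahl and B. {\O}ksendal, Singular recursive utility, arXiv:1504.08170.
\bibitem{Dianetti} J. Dianetti, Linear-quadratic-singular stochastic differential games and applications, arXiv:2304.09033.
\bibitem{FWZ} R. E. A. Farmer, D. F. Waggoner and T. Zha, Understanding Markov-switching rational expectations models, \emph{J. Econom. Theory} 144 (2009), 1849--1867.
\bibitem{Flandreau} M. Flandreau, The burden of intervention: externalities in multilateral exchange rates arrangements, \emph{J. Int. Econ.} 45 (1998), 137--171.
\bibitem{JM} B. N. J{\o}rgensen and H. O. Mikkelsen, An arbitrage free trilateral target zone model, \emph{J. Int. Money Finance} 15 (1996), 117--134.
\bibitem{KEY} X.-I. Kartala, N. Englezos and A. N. Yannacopoulos, How do future expectations affect the financial sector? Expectations modeling, infinite horizon (controlled) random FBSDEs and stochastic viscosity solutions, arXiv:1609.08708.
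\bibitem{Krugman} P. R. Krugman, Target zones and exchange rate dynamics, \emph{Quart. J. Econ.} 106 (1991), 669--682.
\bibitem{LSt} J.-L. Lions and G. Stampacchia, Variational inequalities, \emph{Comm. Pure Appl. Math.} 20 (1967), 493--519.
\bibitem{LS} P.-L. Lions and A.-S. Sznitman, Stochastic differential equations with reflecting boundary conditions, \emph{Comm. Pure Appl. Math.} 37 (1984), 511--537.
\bibitem{Holden} T. D. Holden, Existence and uniqueness of solutions to dynamic models with occasionally binding constraints, \emph{Rev. Econ. Stat.} 105 (2023), 1481--1499.
\bibitem{PS} S. Peng and Y. Shi, Infinite horizon forward-backward stochastic differential equations, \emph{Stochastic Process. Appl.} 85 (2000), 75--92.
\bibitem{PW} S. Peng and Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, \emph{SIAM J. Control Optim.} 37 (1999), 825--843.
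\bibitem{Serrat} A. Serrat, Exchange rate dynamics in a multilateral target zone, \emph{Rev. Econ. Stud.} 67 (2000), 193--211.
\bibitem{Yan} A. N. Yannacopoulos, Rational expectations models: an approach using forward-backward stochastic differential equations, \emph{J. Math. Econom.} 44 (2008), 251--276.
\end{thebibliography}

\end{document}
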